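# A THRESHOLDED LANDWEBER ITERATION WITH ROUNDING: SPARSITY VERSUS NUMBER OF STEPS FOR 0–1 SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang, Wan, Gui and Yang gave a cross cumulative coherence condition under which thresholded Landweber iteration with a sensing dictionary identifies every 0–1 signal with $K$ atoms in one step. With $N\ge 2M$ atoms in dimension $M$, it forces $K=O(\sqrt M)$. We round the retained coefficients to one and prove an $L$-step condition whose case $L=1$ is theirs. For a Gaussian dictionary with their sensing dictionary, it holds with high probability up to $K$ of order $(M/\log N)^{1-2^{-L}}$, whereas the known geometric convergence bounds give the exponent $L/(L+1)$. We also prove converses, assuming that $N$ is polynomially larger than $M$ and that the cross coherence is at most a small multiple of $(K\log N)^{-1/2}$. Under these assumptions the order is optimal for Gaussian dictionaries, and the exponent cannot be exceeded by any dictionary once the signs of its atoms are chosen adversarially.

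## 1. INTRODUCTION

Sparse reconstruction asks for the $K$ atoms, out of $N$ atoms in $\mathbb R^M$, that make up a given signal. Thresholded Landweber iteration (TLI) uses two matrix-vector products per step, so its cost is governed by the number of steps. Huang, Wan, Gui and Yang [1] combined TLI with the sensing dictionaries of Schnass and Vandergheynst [2]. Their main theorem gives a condition under which the first step finds all the atoms of every 0–1 signal. For $N\ge2M$ this condition limits $K$ to order $\sqrt M$. Garg, Kleinberg and Peng [3] recently showed that, for $N$ large compared with $K$, essentially this limit applies to any single linear map followed by thresholds.

Coherence analyses of several steps [4, 5] allow general coefficients but keep the square-root limit. Restricted isometry analyses pass it and give geometric convergence [6, 7], also with a sensing dictionary [8]. Up to logarithms, they guarantee that $L$ steps identify all 0–1 signals with $K\lesssim M^{L/(L+1)}$. When $M$ is of order $K\log(eN/K)$, they guarantee identification in $O(\log K)$ steps. For hard thresholding pursuit, $O(K)$ steps suffice whatever the coefficients are [9].

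This paper extends the theorem of [1] from one step to $L$ steps. We replace the retained coefficients by ones, which adds no cost. Under restricted norm bounds of Gaussian size, the admissible sparsity exponents become

$$\tfrac12,\ \tfrac34,\ \tfrac78,\ \dots,\ 1-2^{-L}\qquad\text{in place of}\qquad \tfrac12,\ \tfrac23,\ \tfrac34,\ \dots,\ \tfrac{L}{L+1},$$

and $O(\log K)$ steps become $O(\log\log K)$. The larger part of the work is the converse, for polynomially redundant dictionaries and sensing dictionaries of small cross coherence. For Gaussian dictionaries it matches the upper bound up to a constant factor. For arbitrary dictionaries it matches the exponent, after some atoms are multiplied by $-1$. In both cases the sensing dictionary may change at every step.

Projecting Landweber iterates onto a signal model is not new [10], and quantization has been used in iterative estimators of discrete-valued signals [11]. Scale-dependent contraction appears in one-bit compressed sensing [12, 13], where it governs the approach to an error floor. To our knowledge, the $L$-step identification bounds and their converses are new.

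Section 2 recalls the iteration of [1]. Section 3 gives the rounded iteration and its sufficient condition, and Section 4 analyzes its convergence. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. THRESHOLDED LANDWEBER ITERATION WITH A SENSING DICTIONARY

Let $\Phi\in\mathbb R^{M\times N}$, $M<N$, have atoms $\phi_i$, which need not have unit norm. A sensing dictionary is a matrix $\Psi\in\mathbb R^{M\times N}$ whose columns satisfy $\langle\psi_i,\phi_i\rangle=1$. Thus $E=I-\Psi^T\Phi$ has zero diagonal. The cross coherence is $\max_{i,j}|E_{ij}|$, and the cross cumulative coherence is

$$\tilde\mu_1(k)=\max_{|J|=k}\max_{i\notin J}\sum_{j\in J}|E_{ij}|.$$

Let $\Sigma_K$ be the set of vectors in $\{0,1\}^N$ with exactly $K$ ones, where $1\le K\le N/2$ is known. Logarithms are natural unless a base is shown.

Given $y=\Phi x$ with $x\in\Sigma_K$, the iteration of [1] is

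$$x^{(0)}=0,\qquad x^{(l+1)}=H_K\big(x^{(l)}+\Psi^T(y-\Phi x^{(l)})\big),\tag{1}$$

where $H_K$ keeps the $K$ entries of largest magnitude. By Theorem 1 of [1], the support of $x^{(1)}$ is correct if

$$\tilde\mu_1(K)+\tilde\mu_1(K-1)<1.\tag{2}$$

The sensing dictionary proposed there is

$$\psi_i=\frac{(\Phi\Phi^T)^{-1}\phi_i}{\phi_i^T(\Phi\Phi^T)^{-1}\phi_i}.\tag{3}$$

Let $\theta_k$ be the largest spectral norm of a principal submatrix of $E$ of order at most $k$. The standard analysis [7, 8] of (1) gives $\|x-x^{(l)}\|_2\le(2\theta_{3K})^l\sqrt K$, and the support is correct once this is below one. When $\theta_{3K}^2$ is about $K/M$, this gives the exponent $L/(L+1)$. Improving the constant 2 does not change that exponent.

## 3. A THRESHOLDED LANDWEBER ITERATION WITH ROUNDING

In (1), correctly selected atoms still carry coefficient errors, so about $K$ atoms interfere at every step. We remove these errors as follows. Let $Q_K(u)\in\Sigma_K$ be the indicator vector of the $K$ largest entries of $u$, with ties broken arbitrarily, and put

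$$x^{(0)}=0,\qquad x^{(l+1)}=Q_K\big(x^{(l)}+\Psi^T(y-\Phi x^{(l)})\big).\tag{4}$$

Now only misclassified atoms interfere. To measure the effect of $t$ such atoms on $s$ coordinates, define

$$\tilde\mu(s,t)=\max_{\substack{b\in\{0,\pm1\}^N\\ \|b\|_0\le t}}\ \max_{|J|=s}\ \frac1s\sum_{i\in J}|(Eb)_i|.\tag{5}$$

For $s\le t$, let $\tilde\mu^{\rm in}(s,t)$ be the same maximum restricted to $J\subseteq\operatorname{supp}b$. Then

$$\tilde\mu(1,K)=\tilde\mu_1(K),\qquad \tilde\mu^{\rm in}(1,K)=\tilde\mu_1(K-1),\qquad \tilde\mu^{\rm in}(s,t)\le\tilde\mu(s,t).$$

**Theorem 1:** Let $y=\Phi x+\nu$ with $x\in\Sigma_K$ and $\|\Psi^T\nu\|_\infty\le\eta$. Suppose that $s_1,\dots,s_L\in\{1,\dots,K\}$ satisfy

$$\begin{aligned}\tilde\mu(s_1,K)+\tilde\mu^{\rm in}(s_1,K)&<1-2\eta,\\ 2\tilde\mu(s_{l+1},2s_l-2)&<1-2\eta\qquad(1\le l<L).\end{aligned}\tag{6}$$

Then the iterate $x^{(l)}$ of (4) misses fewer than $s_l$ correct atoms, for $1\le l\le L$. If $s_L=1$, then $x^{(l)}=x$ for all $l\ge L$.

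**Proof:** We use induction on $l$. With $h=x-x^{(l)}$, the argument of $Q_K$ in (4) is $u=x-Eh+\Psi^T\nu$. Suppose that $x^{(l+1)}$ misses a set $J$ of $s=s_{l+1}$ correct atoms. It then selects a set $J'$ of $s$ wrong atoms, and $\sum_{i\in J}u_i\le\sum_{i\in J'}u_i$. Hence

$$1-2\eta\le\frac1s\sum_{i\in J}|(Eh)_i|+\frac1s\sum_{i\in J'}|(Eh)_i|.$$

If $l=0$, then $h=x$ and $J\subseteq\operatorname{supp}h$, which contradicts the first line of (6). If $l\ge1$, then $h\in\{0,\pm1\}^N$ has at most $2s_l-2$ nonzero entries, which contradicts the second line. Finally, $\eta<1/2$ gives $Q_K(x+\Psi^T\nu)=x$, so $x$ is a fixed point. ∎

For $L=1$, $s_1=1$ and $\eta=0$, condition (6) is exactly (2). For larger $L$, the early steps are allowed to make mistakes.

## 4. CONVERGENCE ANALYSIS

We say that $(\Phi,\Psi)$ has property $\mathrm R(m)$ if

$$\theta_k^2\le\frac{k\log(eN/k)}{m}\tag{7}$$

for every $k\le N$ for which the right side is at most one. Under this property the error decays doubly exponentially.

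**Theorem 2:** Assume $\mathrm R(m)$ and put $m'=m/(16\log(eN))$. For every $x\in\Sigma_K$, the iteration (4) with $y=\Phi x$ has the following properties.

(i) If $K\le m'$, then $\|x-x^{(l)}\|_2^2\le m'(K/m')^{2^l}$ for all $l$. If

$$K\le (m')^{1-2^{-L}},\tag{8}$$

then $x^{(L)}=x$.

(ii) If $900K\log(eN/K)\le m$, then $x^{(L)}=x$ for $L=1+\lceil\log_2\log(eK)\rceil$.

**Proof:** The Cauchy–Schwarz inequality gives $\tilde\mu(s,t)\le\theta_{s+t}\sqrt{t/s}$. Put $t_0=K$ and, as long as $t_l>0$, define

$$q_l=\frac{16t_l\log(eN/t_l)}{m},\qquad s_{l+1}=\lfloor4\theta_{2t_l}^2t_l\rfloor+1,\qquad t_{l+1}=2s_{l+1}-2.$$

Once $t_l=0$, set all later $t$'s to zero. Each hypothesis of the theorem gives $q_0\le1$.

If $q_l\le1$, then (7) gives $8\theta_{2t_l}^2\le q_l$. Therefore $s_{l+1}\le\lfloor t_l/2\rfloor+1\le t_l$, and

$$2\tilde\mu(s_{l+1},t_l)\le2\theta_{2t_l}\sqrt{t_l/s_{l+1}}<1,\qquad t_{l+1}\le q_lt_l.\tag{9}$$

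Since $t\log(eN/t)$ increases on $(0,N]$, we also have $q_{l+1}\le q_l$. Thus (9) holds at every step, and Theorem 1 gives $\|x-x^{(l)}\|_2^2\le t_l$.

For (i), inequality (9) gives $t_{l+1}/m'\le(t_l/m')^2$, which proves the first claim. Under (8) we get $t_L\le1$. As $t_L$ is even, it is zero.

For (ii), inequality (9) and $\log(eN/t_l)\ge1$ give $q_{l+1}\le q_l^2(1+\log(1/q_l))$. Thus $\gamma_l=\log(1/q_l)$ satisfies

$$\gamma_0\ge4,\qquad\gamma_{l+1}\ge2\gamma_l-\log(1+\gamma_l).$$

The right side increases with $\gamma_l$, and $\log(2^l+l+4)\le l+2$. By induction, $\gamma_l\ge2^l+l+3$. Hence $t_{l+1}\le Ke^{-2^l}<1$ as soon as $2^l\ge\log(eK)$. ∎

The sensing dictionary (3) has property $\mathrm R(m)$, with $m$ proportional to $M$, for Gaussian dictionaries. This remains true after any invertible mixing of the measurements, which can make $\Phi$ highly coherent. The proof is the usual net argument [7].

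**Theorem 3:** Let $\Phi=BW$, where $B$ is invertible and $W\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries. Let $\Psi$ be given by (3). Then $\mathrm R(M/4608)$ holds with probability at least $1-1/N$.

**Proof:** The matrix $P=\Phi^T(\Phi\Phi^T)^{-1}\Phi$ projects onto the row space of $W$, which is a uniformly random subspace. Put $H=(N/M)P-I$. For a fixed unit vector $v$ and $0<\tau<1$, we have $\Pr(|v^THv|>\tau)\le2e^{-M\tau^2/12}$ by [14, Lemma 2.2].

Let $\tau_k^2=72k\log(eN/k)/M$. Only those $k$ with $\tau_k\le1/8$ are relevant. On each set of $k$ coordinates, take a $1/4$-net of the unit sphere with at most $9^k$ points. Then all principal submatrices of $H$ of order at most $k$ have norm at most $2\tau_k$, except with probability at most

$$2\cdot9^k(eN/k)^{k}(eN/k)^{-6k}\le2(eN/k)^{-2k}\le2(eN)^{-2}.$$

These probabilities sum to at most $1/N$. If $\Delta$ is the diagonal part of $H$, then $E=(I+\Delta)^{-1}(\Delta-H)$. Therefore $\theta_k\le4\tau_k/(1-2\tau_k)\le8\tau_k$, which is (7). ∎

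## 5. LOWER BOUNDS ON THE NUMBER OF STEPS

We prove the converses for the more general noiseless iteration

$$x^{(0)}=0,\qquad x^{(l+1)}=Q\big(x^{(l)}+\Psi_l^T(\Phi x-\Phi x^{(l)})\big),\quad 0\le l<L.\tag{10}$$

The sensing dictionaries $\Psi_l$ may depend on $\Phi$ in any way, but not on $x$. The map $Q$ is arbitrary, except that $Q(u)=z$ whenever $z\in\Sigma_K$ and $\|u-z\|_\infty<1/2$. Both $Q_K$ and entrywise rounding qualify. Write $G_l=\Psi_l^T\Phi$ and $E_l=I-G_l$, and let $\mu$ be the largest of the $L$ cross coherences.

Fix $0<\varepsilon\le1/2$. Throughout this section $M$ is sufficiently large in terms of $\varepsilon$, and

$$M^{1+\varepsilon}\le N\le M^{1/\varepsilon},\qquad \mu^2K\log N\le10^{-3}.\tag{11}$$

The constant $C\ge2$ depends only on $\varepsilon$. Terms $o(1)$ tend to zero as $M\to\infty$, uniformly in the other parameters for fixed $\varepsilon$.

We construct a signal backwards from the last step, so that the errors at each step cause prescribed errors at the next.

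**Lemma 1:** Let $x,z_1,\dots,z_L\in\Sigma_K$, $z_0=0$ and $h_l=x-z_l$. Suppose that $h_l=w_l+\xi_l$ with $\|w_l\|_\infty\le1/50$ for $0\le l\le L$. Suppose also that, for $0\le l<L$,

$$\|E_l\xi_l\|_\infty+\|E_l\xi_{l+1}\|_\infty\le\frac25,\qquad\|G_l(w_l+\xi_{l+1})\|_\infty\le\frac1{50}.\tag{12}$$

Then (10) gives $x^{(l)}=z_l$ for $0\le l\le L$.

**Proof:** If $x^{(l)}=z_l$, the argument of $Q$ is $x-E_lh_l=z_{l+1}-(E_lh_l-h_{l+1})$. Moreover,

$$E_lh_l-h_{l+1}=E_l(\xi_l-\xi_{l+1})+w_l-w_{l+1}-G_l(w_l+\xi_{l+1}).$$

The right side has maximum norm at most $0.46$, so $x^{(l+1)}=z_{l+1}$. ∎

The vectors $h_l$ will come from random rounding of the $w_l$, in the spirit of Maurey's empirical method (see [15]). Their sizes are governed by $k_l=\Lambda^{1-2^{l-L}}$, for a parameter $\Lambda$ chosen so that $4k_0\le K\le\Lambda$. Since $k_{l+1}/k_l=k_l/\Lambda\le1/4$, we then have

$$k_L=1,\qquad k_l^2=\Lambda k_{l+1},\qquad k_l\le4^{-l-1}K.\tag{13}$$

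The hypotheses of both theorems below imply $L\le\log_2\log_2M$ and $K\ge\sqrt{M/\log N}$.

Call a random vector $\zeta$ a *$k$-noise* if its entries are independent, centered and bounded by one, and their variances sum to at most $k$. Apply Bernstein's inequality to the $LN$ rows of the matrices $E_l$. With probability at least $1-2L/N^2$,

$$\max_l\|E_l\zeta\|_\infty\le\mu\big(\sqrt{6k\log N}+2\log N\big)\le0.08\sqrt{k/K}+M^{-1/5},\tag{14}$$

where the last inequality uses (11).

### 5.1. Gaussian Dictionaries

**Theorem 4:** Let $\Phi=BW$ be as in Theorem 3. With probability $1-o(1)$, the following holds simultaneously for all $L\ge1$, all $K$ with

$$C(M/\log N)^{1-2^{-L}}\le K\le M/\log N,$$

and all iterations (10) satisfying (11): some $x\in\Sigma_K$ has $x^{(L)}\ne x$.

**Proof:** Replacing $\Psi_l$ by $B^T\Psi_l$, we may assume $\Phi=W$.

*Step 1: averages of atoms fill a ball.* This is a variant of the quotient property of Gaussian matrices [16]. Fix disjoint index sets $D_l,D_l'$, for $0\le l\le\log_2M$, each of size $n=\lceil M^{1+\varepsilon/2}\rceil$. Put $r=(\varepsilon/3)\sqrt{\log N/M}$. For every unit vector $v$,

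$$\Pr(\langle\phi_j,v\rangle\ge r)\ge N^{-\varepsilon^2/9}\ge M^{-\varepsilon/9}.$$

Half-spaces in $\mathbb R^M$ have VC dimension $M+1$. For $n$ samples, the expected largest deviation of their empirical frequencies from their probabilities is therefore $O(\sqrt{M/n})=O(M^{-\varepsilon/4})$ [15, Theorem 8.3.23]. By Markov's inequality and a union bound, with probability $1-o(1)$ each of our sets contains, for every unit $v$, at least $nM^{-\varepsilon/9}/2\ge50M$ atoms with $\langle\phi_j,v\rangle\ge r$. Also $\max_j\|\phi_j\|_2\le2$ with probability $1-o(1)$. Fix a dictionary with these two properties.

For each of our sets $D$, the compact convex set

$$\Big\{\Phi p:\ \operatorname{supp}p\subseteq D,\ \ 0\le p_j\le\tfrac1{50M},\ \ \textstyle\sum_jp_j=1\Big\}$$

has support function at least $r$ in every unit direction. It therefore contains the centered ball of radius $r$.

*Step 2: rounding.* Take an integer size $1\le k\le M$ and a target $v$ with $\|v\|_2\le kr$. Step 1 gives a vector $\bar b$ supported on $D$, with entries in $[0,1/50]$ summing to $k$, such that $\Phi\bar b=v$.

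Round its entries independently to 0 or 1, preserving their means. The rounding error $\zeta$ is a $k$-noise. By Markov's inequality for the squares, each of the bounds $|\sum_j\zeta_j|\le3\sqrt k$ and $\|\Phi\zeta\|_2\le6\sqrt k$ fails with probability at most $1/9$. Some outcome therefore satisfies both of them and (14).

Change at most $3\sqrt k$ entries to obtain a 0–1 vector $b$ on $D$ with exactly $k$ ones. Since $3\mu\sqrt k\le0.02\sqrt{k/K}$, we have

$$\|\Phi(b-\bar b)\|_2\le12\sqrt k,\qquad\max_l\|E_l(b-\bar b)\|_\infty\le0.1\sqrt{k/K}+M^{-1/5}.\tag{15}$$

*Step 3: the signal.* Take $\Lambda=1152/r^2$. Then $4k_0\le K\le\Lambda$ if $C$ is large enough. Put $n_l=\lceil k_l\rceil\le2k_l$ for $l\ge1$, and $n_0=K-\sum_{l=1}^Ln_l$. By (13), $n_0\ge k_0$.

Start with $\xi_{L+1}=0$. For $l=L,\dots,1$, apply Step 2 twice with size $n_l$. On $D_l'$ use the target $0$, obtaining $a_l,\bar a_l$. On $D_l$ use the target $\Phi\xi_{l+1}$, obtaining $f_l,\bar f_l$. Put

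$$h_l=a_l-f_l,\qquad w_l=\bar a_l-\bar f_l,\qquad\xi_l=h_l-w_l.$$

The next target is admissible, because (15) and (13) give

$$\|\Phi\xi_l\|_2\le24\sqrt{2k_l}=rk_{l-1}\le rn_{l-1}.$$

Finally, apply Step 2 on $D_0'$ with size $n_0$ and target $-\Phi\xi_1$, obtaining $a_0,\bar a_0$. Put

$$x=h_0=\sum_{l=0}^La_l,\qquad w_0=\sum_{l=0}^L\bar a_l,\qquad\xi_0=h_0-w_0.$$

The index sets are disjoint. Hence $x$ and $z_l=x-a_l+f_l$, $1\le l\le L$, lie in $\Sigma_K$, and all $\|w_l\|_\infty\le1/50$. By construction, $\Phi(w_l+\xi_{l+1})=0$ for $0\le l<L$. For every $j$, the bounds (13) and (15) give

$$\|E_j\xi_0\|_\infty\le0.2+o(1),\qquad\|E_j\xi_l\|_\infty\le0.1+o(1)\quad(l\ge1).$$

Thus (12) holds, and Lemma 1 gives $x^{(L)}=z_L\ne x$. ∎

Together with Section 4, this determines the worst-case number of steps up to an additive constant.

**Corollary 1:** Let $\Phi,\Psi$ be as in Theorem 3, with $M^{1+\varepsilon}\le N\le M^{1/\varepsilon}$, and put $\bar m=M/\log N$. Let $L^*(K)$ be the least $L$ for which (4), without noise, gives $x^{(L)}=x$ for all $x\in\Sigma_K$. There is an absolute constant $c>0$ such that, with probability $1-o(1)$, for all $1\le K\le cM/\log^2N$ and all $L\ge1$,

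$$K\le c\,\bar m^{1-2^{-L}}\ \Rightarrow\ L^*(K)\le L,\qquad K\ge C\,\bar m^{1-2^{-L}}\ \Rightarrow\ L^*(K)>L.\tag{16}$$

In particular, with $\lambda=\log\bar m/\log(\bar m/K)$,

$$\log_2\lambda-1\le L^*(K)\le\log_2\lambda+2.$$

**Proof:** Theorems 2 and 3 give the first implication. Theorem 3 also gives $\mu^2\le\theta_2^2\le9216\log(eN)/M$, so (11) holds for small $c$. Since $x$ is a fixed point of (4), Theorem 4 gives the second implication.

If $2^L\ge2\lambda$, then $\bar m^{1-2^{-L}}\ge K\sqrt{\bar m/K}$. If $2^L\le\lambda/2$, then $\bar m^{1-2^{-L}}\le K^2/\bar m$. As $\bar m/K\to\infty$ uniformly, (16) and $L^*(K)\ge1$ yield $\lfloor\log_2\lambda\rfloor\le L^*(K)\le\lceil\log_2\lambda\rceil+1$. ∎

For comparison, the geometric estimate of Section 2 certifies identification after about $\lambda$ steps.

### 5.2. Arbitrary Dictionaries

Let $S$ be a diagonal matrix of signs. Replacing $(\Phi,\Psi)$ by $(\Phi S,\Psi S)$ changes none of the quantities in (2), (6) and (7). The next theorem shows that, within (11), no condition with this invariance can give a larger exponent than $1-2^{-L}$.

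**Theorem 5:** Let $\Phi$ be any dictionary, with sensing dictionaries $\Psi_0,\dots,\Psi_{L-1}$ satisfying (11). Suppose that

$$CM^{1-2^{-L}}\le K\le M.$$

Then there are a diagonal sign matrix $S$ and a signal $x\in\Sigma_K$ such that (10), run with $\Phi S$ and $\Psi_lS$, gives $x^{(L)}\ne x$.

**Proof:** Stack $G_0,\dots,G_{L-1}$ into an $LN\times N$ matrix $G$. Its columns $g_j$ satisfy $\|g_j\|_2^2\le LN$ and span a space of dimension at most $M$. On this space define, for an index set $D$,

$$A_D=N^{-1}I+\sum_{j\in D}g_jg_j^T.$$

*Step 1: removing dominant columns.* Put $\beta=16/\varepsilon$. Starting from $\Omega=\{1,\dots,N\}$, repeatedly delete an index $j\in\Omega$ with $g_j^TA_\Omega^{-1}g_j>\beta M/|\Omega|$, until no such index remains. Each deletion multiplies $\det(NA_\Omega)$ by

$$1-g_j^TA_\Omega^{-1}g_j\le e^{-\beta M/|\Omega|}.$$

This determinant starts at no more than $(1+LN^3)^M\le N^{4M}$ and never falls below one. The final size $n=|\Omega|$ thus satisfies $\beta\log\frac{N+1}{n+1}\le4\log N$. Hence $n+1\ge N^{1-\varepsilon/4}\ge M^{1+\varepsilon/2}$, and

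$$g_j^TA_\Omega^{-1}g_j\le\alpha:=\beta M/n\le2\beta M^{-\varepsilon/2}\qquad(j\in\Omega).\tag{17}$$

*Step 2: splitting.* Put $d=L+1$. Assign the indices of $\Omega$ independently and uniformly to sets $D_0,\dots,D_L$.

We use the matrix Chernoff inequality [17] in the following form. Consider a sum of independent positive semidefinite matrices of order at most $M$ and norm at most $\alpha$. If its mean is $\succeq aI$, then the sum is $\succeq aI/2$ except with probability at most $Me^{-a/(8\alpha)}$.

This applies to $A_\Omega^{-1/2}A_{D_l}A_\Omega^{-1/2}$ with $a=1/d$, after its deterministic term is cut into pieces of norm at most $\alpha$. Together with the scalar Chernoff bound, it gives a partition with

$$\frac n{2d}\le|D_l|\le\frac{2n}d,\qquad A_{D_l}\succeq\frac{A_\Omega}{2d}\qquad(0\le l\le L).\tag{18}$$

*Step 3: representation on one part.* For $\zeta$ supported on $\Omega$, put $\rho(\zeta)=\|A_\Omega^{-1/2}G\zeta\|_2$. Let $R_l\zeta$ be the vector supported on $D_l$ with entries $g_i^TA_{D_l}^{-1}G\zeta$. Then

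$$\|R_l\zeta\|_2\le\|A_{D_l}^{-1/2}G\zeta\|_2\le\sqrt{2d}\,\rho(\zeta),\qquad G(\zeta-R_l\zeta)=N^{-1}A_{D_l}^{-1}G\zeta.$$

By (18) and $A_{D_l}\succeq N^{-1}I$, it follows that

$$\|R_l\zeta\|_1\le2\sqrt n\,\rho(\zeta),\qquad\|G(\zeta-R_l\zeta)\|_2\le\sqrt{2d/N}\,\rho(\zeta).\tag{19}$$

The squared norm of row $i\in D_l$ of $R_l$ is at most $g_i^TA_{D_l}^{-1}A_\Omega A_{D_l}^{-1}g_i\le4d^2\alpha$.

Call a vector $\zeta$ supported on $\Omega$ *$k$-good* if it satisfies (14) and

$$\rho(\zeta)^2\le8\alpha k,\qquad\max_l\|R_l\zeta\|_\infty\le1/100.\tag{20}$$

For a $k$-noise on $\Omega$, (17) gives $\mathbb E\rho(\zeta)^2\le\alpha k$, so the first bound in (20) fails with probability at most $1/8$. By Hoeffding's inequality, the second fails with probability at most $2N\exp(-10^{-4}/(8d^2\alpha))=o(1)$. Thus a $k$-noise on $\Omega$ is $k$-good with probability at least $3/4$. In particular, taking random signs shows that any set of at most $k$ indices in $\Omega$ carries a $k$-good vector of signs.

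*Step 4: the signal.* Take $\Lambda=2^{13}\beta M$ and $C\ge2^{15}\beta$, so that $4k_0\le K\le\Lambda$. The set $D_L$ has more than $K+1$ elements and serves as a supply of unused indices.

Let $f_L$ and $a_L$ be 1-good signed coordinate vectors at two different indices of $D_L$. Put $w_L=0$ and $h_L=\xi_L=a_L+f_L$.

Now let $l<L$, and suppose that $\xi_{l+1}$ is a sum of two $k_{l+1}$-good vectors. Put $w_l=-R_l\xi_{l+1}$. From (13), (19) and (20),

$$\|w_l\|_\infty\le\frac1{50},\qquad\|w_l\|_1\le\sqrt{128\beta Mk_{l+1}}=\frac{k_l}8,$$

$$\|G(w_l+\xi_{l+1})\|_2\le8\sqrt{d\alpha}=o(1).\tag{21}$$

Independently for each $j$, let $f_{l,j}$ be the sign of $w_{l,j}$ with probability $|w_{l,j}|$, and zero otherwise. Then $f_l-w_l$ is a $k_l$-noise, and $\|f_l\|_0\le k_l$ with probability at least $7/8$. Fix an outcome for which $\|f_l\|_0\le k_l$ and $f_l-w_l$ is $k_l$-good.

If $l\ge1$, choose a $k_l$-good sign vector $a_l$ on $\|f_l\|_0$ unused indices of $D_L$. Put $h_l=a_l+f_l$ and $\xi_l=a_l+(f_l-w_l)$. This continues the induction.

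If $l=0$, choose a $K$-good sign vector $a_0$ on just enough unused indices of $D_L$ that

$$h_0=f_0+a_0+a_1+\dots+a_L$$

has exactly $K$ nonzero entries. This is possible because $\sum_lk_l\le K/3$. Put $\xi_0=h_0-w_0$. For every $j$, the bounds (13) and (14) give

$$\|E_j\xi_0\|_\infty\le0.16+o(1),\qquad\|E_j\xi_l\|_\infty\le0.04+o(1)\quad(l\ge1).$$

Together with (21), this proves (12).

The vectors $a_0,\dots,a_L,f_0,\dots,f_L$ have disjoint supports. We can therefore choose $S$ so that $Sh_0$ and $-Sf_1,\dots,-Sf_L$ are nonnegative. Then $x=Sh_0$ and $z_l=S(h_0-h_l)$, $1\le l\le L$, lie in $\Sigma_K$. Passing to $\Phi S$ and $\Psi_lS$ replaces $G_l,E_l$ by $SG_lS,SE_lS$. Lemma 1 therefore applies with $Sw_l$ and $S\xi_l$, and gives $x^{(L)}=z_L\ne x$. ∎

## 6. CONCLUSIONS

The identification condition of [1] is the first in a family of conditions indexed by the number of steps. With rounding, a Gaussian dictionary and the sensing dictionary (3), $L$ steps recover, with high probability, every 0–1 signal of sparsity up to order $(M/\log N)^{1-2^{-L}}$. Under (11), no choice of sensing dictionaries improves this order for Gaussian dictionaries, and no dictionary improves the exponent for all choices of the signs of its atoms.

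As in [1], the results concern 0–1 coefficients. Unlike (2), the conditions for $L\ge2$ are not known to be efficiently checkable. We also do not know whether the coherence assumption in (11) can be removed from the lower bounds.
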